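# Spurious attractors of residual-based Chebyshev filtered subspace iteration under arbitrarily small matrix errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual-based Chebyshev filtered subspace iteration (R-ChFSI) can converge to exact eigenvectors although its filter uses inexact matrices. Its convergence theorem requires every principal angle between the starting subspace and the wanted eigenspace to have a cosine larger than a constant times the error level $\varepsilon$. Ordinary subspace iteration needs no such hypothesis outside a null set of starts. We study how far the hypothesis can be relaxed, for real symmetric problems in which the errors are fixed matrices and the arithmetic is otherwise exact.

For every filter degree $p\ge3$, every block size $n\ge2$ and arbitrarily small $\varepsilon$, we construct a problem of bounded size and fixed gap on which R-ChFSI has an attracting fixed point that is not an invariant subspace. For even $n$, this fixed point can be orthogonal to the whole wanted eigenspace. It attracts an open set of starts whose cosines all exceed a constant times $\varepsilon$. The known condition therefore has the optimal order, even if null sets are ignored.

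One angle can nevertheless be left unconstrained. R-ChFSI converges from almost every start for which the product of the $n-1$ largest cosines exceeds $K\varepsilon$, where $K$ depends on $n$, the filter and the gap, but not on the matrix dimension. Finally, when $p\sqrt\varepsilon$ is large compared with the amplification of the filter, we give problems on which a Gaussian start fails with probability tending to one.

**Keywords:** Chebyshev filtered subspace iteration, inexact matrix–vector products, global convergence, spurious fixed points

## 1. Introduction

Electronic structure calculations repeatedly require the $n$ lowest eigenpairs of a matrix whose order $m$ is very large. Chebyshev filtered subspace iteration (ChFSI) [2] computes them by alternating a polynomial filter with a Rayleigh–Ritz projection. On subspaces, ChFSI is the power method for one fixed matrix, so it converges from almost every start. If the filter uses an approximate matrix, it still converges from almost every start, but to a slightly wrong subspace.

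Kodali, Ramakrishnan and Motamarri [1] removed this bias by applying the inexact filter to exactly computed residuals. Their method, R-ChFSI, has since been used in large density functional calculations [3]. For a fixed filter and gap, and a small error level $\varepsilon$, the argument of [1, Theorem 3.5] gives convergence when the largest initial principal angle satisfies

$$\tan\phi_n\le c/\varepsilon. \tag{1}$$

A random start has $\tan\phi_n$ of order $\sqrt{mn}$, so (1) covers it only when $\varepsilon$ shrinks with the dimension. A warm start can also violate (1) after eigenvalues of an evolving matrix have crossed. It is natural to expect that (1) is an artefact of the proof, and that for small $\varepsilon$ R-ChFSI converges almost everywhere, as ChFSI does.

Conditions like (1) also appear for the noisy power method [4], and Aguié, Even and Massoulié [5] show that their noise conditions for its accelerated form are tight. In that model the noise is an arbitrary sequence, which may be tailored to the start. Here the error is one symmetric matrix, fixed before the start is chosen. The theory of preconditioned eigensolvers [6] assumes a positive definite preconditioner, whereas the preconditioner implicit in R-ChFSI can be indefinite when a Ritz value lies in the filter interval. The closest precedent in spirit is the theorem of Batterson and Smillie [7] that Rayleigh quotient iteration can fail on open sets for nonsymmetric matrices. We know of no earlier result that decides whether R-ChFSI converges almost everywhere.

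In this work we show that it does not. Theorem 3.2 constructs attracting fixed points that miss two or more wanted eigenvectors, for every degree $p\ge3$ and arbitrarily small symmetric errors. Their basins reach the boundary of (1), up to a constant. Theorem 3.1 shows that two is the critical number: if only one direction is badly represented in the start and $\varepsilon$ is small, it is almost surely recovered. Theorem 4.1 shows that at high degree, failure can be the typical outcome of a random start.

Section 2 writes R-ChFSI as a map on subspaces. Section 3 gives the convergence theorem and the counterexample. Section 4 treats random starts and discusses the scope of the results. The counterexample is constructed in the Appendix.

## 2. Mathematical Background

We consider $Au=\lambda Bu$, where $A$ and $B$ are real symmetric of order $m$ and $B$ is positive definite. The filter bounds are assumed valid:

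$$\lambda_{\min}\le\lambda_1\le\dots\le\lambda_n<\lambda_T\le\lambda_{n+1}\le\dots\le\lambda_m\le\lambda_{\max}.$$

Let $\mathcal S$ be the span of the first $n$ eigenvectors. The principal angles between $\mathcal S$ and a real $n$-dimensional subspace, in the $B$ inner product, are $\phi_1\le\dots\le\phi_n$. Norms are spectral norms, $\mathcal R$ denotes the range, and "almost every" refers to the uniform measure on subspaces.

Up to a scalar factor, which does not affect subspaces, the filter is

$$q(x)=T_p\!\left(\frac{\lambda_{\max}+\lambda_T-2x}{\lambda_{\max}-\lambda_T}\right).$$

It satisfies $|q|\le1$ on $[\lambda_T,\lambda_{\max}]$ and has $p$ simple zeros inside this interval. To the left of $\lambda_T$ it is decreasing and larger than $1$. We write $q[x,\theta]=(q(x)-q(\theta))/(x-\theta)$, which is a polynomial in both variables.

### 2.1. R-ChFSI as a map on subspaces

The filter uses a symmetric matrix $\tilde A\approx A$ and a symmetric positive definite matrix $D\approx B$. Residuals and Rayleigh–Ritz projections, including the projection of the initial guess, use $A$ and $B$. These are the error models of [1, Section 4.1]. The error level is at most $\varepsilon$ if

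$$\|B^{-1/2}(\tilde A-A)B^{-1/2}\|\le\varepsilon,\qquad \|B^{1/2}D^{-1}B^{1/2}-I\|\le\varepsilon .$$

A simultaneous congruence of the four matrices does not change the iteration.

The recurrence in [1, Algorithm 3] is the divided difference of the Chebyshev recurrence. It therefore sends a Ritz pair $(\theta,x)$ to the vector $M(\theta)x$, where

$$M(\theta)=q(\theta)I+q[D^{-1}\tilde A,\theta]\,D^{-1}(A-\theta B). \tag{2}$$

For $D=I$ this becomes

$$M(\theta)=q(\tilde A)+q[\tilde A,\theta]\bigl(A-\tilde A+\theta(I-B)\bigr). \tag{3}$$

Write $M(\theta)=\sum_r M^{(r)}\theta^r$. For any basis $X$, one iteration is

$$\Phi(\mathcal R(X))=\mathcal R(Y),\qquad Y=\sum_r M^{(r)}X\Theta^r,\qquad \Theta=(X^TBX)^{-1}X^TAX. \tag{4}$$

The map $\Phi$ is smooth wherever $Y$ has full rank, including at repeated Ritz values. We count a loss of rank as a failure.

### 2.2. Attracting fixed points

**Definition 2.1.** A fixed point of $\Phi$ is *attracting* if the derivative of $\Phi$ there has spectral radius below $1$. Its *basin* is the open set of subspaces whose iterates converge to it.

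By the implicit function theorem, an attracting fixed point persists under small changes of the matrices.

Let $X$ be a Ritz basis of a fixed point, with Ritz values $\theta_j$, so that $Y=XR$ with $R$ invertible. Perturb the columns of $X$ by vectors $v_j$ in a subspace that is orthogonal to $X$ and invariant under all four matrices. Then $\Theta$ changes only to second order, and the derivative of $\Phi$ is

$$[v_1,\dots,v_n]\mapsto[M(\theta_1)v_1,\dots,M(\theta_n)v_n]\,R^{-1}. \tag{5}$$

## 3. Dependence of R-ChFSI on the Starting Subspace

### 3.1. Recovery of one missing direction

We first show that the largest angle need not be constrained. The proof applies the classical cone argument of Hadamard and Perron [9, Section 6.2] in the exterior power.

**Theorem 3.1.** *Let $\rho=1/q(\lambda_n)$. There is a constant $K$, depending only on $n,p,\rho,\lambda_{\min},\lambda_T,\lambda_{\max}$, with the following property. If the error level is at most $\varepsilon$, where $\varepsilon>0$, then R-ChFSI converges to $\mathcal S$ from almost every start satisfying*

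$$\cos\phi_1\cdots\cos\phi_{n-1}>K\varepsilon. \tag{6}$$

*For $n=1$ the condition is simply $K\varepsilon<1$. In that case, for $0<\beta<1/2$, a start that is Gaussian in $B$-orthonormal coordinates reaches $\tan\phi_1\le\beta$ within $O(\log(m/\beta))$ iterations with probability at least $1-\beta$. The implied constant depends only on $\rho$.*

*Proof.* We may take $B=I$ and $\varepsilon\le1$. Below, $C\ge1$ denotes constants with the same dependence as $K$.

*Lifting the iteration.* Without errors, $M(\theta)=q(A)$. Hence the coefficients of $M(\theta)-q(A)$ have norm at most $C\varepsilon$. For orthonormal $X$, (4) gives $Y=q(A)X+\mathcal E(X)$, where $\mathcal E$ is bounded by $C\varepsilon$ and is $C\varepsilon$-Lipschitz.

Let $\wedge X$ be the exterior product of the columns of $X$. On decomposable $n$-vectors, define

$$F\bigl(a\,(\wedge X)\bigr)=\frac{a\,(\wedge Y)}{q(\lambda_1)\cdots q(\lambda_n)},\qquad a\in\mathbb R .$$

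This is well defined, because replacing $X$ by $XO$ with $O$ orthogonal replaces $Y$ by $YO$.

Let $\upsilon$ be a unit $n$-vector representing $\mathcal S$, and write $\xi=\xi_0\upsilon+\xi_\perp$. Then $F=L+\Psi$, where $L$ is the normalized exterior power of $q(A)$. The operator $L$ is symmetric, fixes $\upsilon$, and has norm at most $\rho$ on $\upsilon^\perp$. The remainder $\Psi$ vanishes on multiples of $\upsilon$, since the residuals vanish there.

We claim that, with $\eta=C\varepsilon$,

$$\|\Psi(\xi)-\Psi(\xi')\|\le\eta\|\xi-\xi'\| \tag{7}$$

for all decomposable $\xi,\xi'$. By multilinearity, $\Psi(\wedge X)$ is bounded by $C\varepsilon$ and is $C\varepsilon$-Lipschitz in $X$. If $\xi,\xi'$ are unit vectors with positive inner product, principal vectors give frames for them with

$$\|X-X'\|^2=2-2\min_j c_j\le2-2\prod_jc_j=\|\xi-\xi'\|^2,$$

where the $c_j$ are the principal cosines. If the inner product is not positive, then $\|\xi-\xi'\|\ge\sqrt2$ and the bound on $\Psi$ suffices. Homogeneity now gives (7), after doubling the constant.

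*An invariant cone.* Put $\gamma=(1-\rho)/4$, and define $K$ by $K\varepsilon=\eta/\gamma^2$. Condition (6) forces $\eta<\gamma^2$. For any $\delta\in[\eta/\gamma,\gamma]$, let

$$\mathcal K=\{d:\ |d_0|>\delta\|d\|\}.$$

Note that $\delta+\rho+\eta\le1-2\gamma$. For $d=\xi-\xi'$ and $d^+=F(\xi)-F(\xi')$, (7) gives

$$|d_0^+|\ge|d_0|-\eta\|d\|,\qquad \|d^+\|\le|d_0|+(\rho+\eta)\|d\|.$$

Consequently,

$$d\in\mathcal K\ \Longrightarrow\ d^+\in\mathcal K\ \text{ and }\ |d_0^+|\ge(1-\gamma)|d_0|, \tag{8}$$

$$\xi\notin\mathcal K\ \Longrightarrow\ \|F(\xi)\|\le(1-2\gamma)\|\xi\|. \tag{9}$$

Taking $\xi'=\xi_0\upsilon$ in (7) also gives $\|F(\xi)_\perp\|\le(1-2\gamma)\|\xi_\perp\|$. Combine this with (8) for $\xi'=0$. An orbit that enters $\mathcal K$ never loses rank, and from then on $\|\xi_\perp\|/|\xi_0|$ is multiplied by at most $1-\gamma$ in each step.

Call $\xi$ *bad* if its orbit never enters $\mathcal K$. The bad set is closed and contains every failing start. Two bad points cannot have their difference in $\mathcal K$, because the rates in (8) and (9) would be incompatible.

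*The bad set is null.* Take $\delta=\eta/\gamma$. Let a bad unit $n$-vector satisfy (6), and let $P$ be the product in (6). Then $P>4\delta$ and $P\cos\phi_n\le\delta$, so $P\sin\phi_n>\delta$.

Rotate the last principal vector towards its partner in $\mathcal S$. This gives a tangent vector with $\|\dot\xi\|=1$ and $|\dot\xi_0|=P\sin\phi_n>\delta$. In a sufficiently small coordinate ball, all chords along lines parallel to this direction therefore lie in $\mathcal K$. Each such line contains at most one bad point. Fubini's theorem and a countable cover prove the first assertion.

*The case $n=1$.* Take $\delta=\gamma$ and condition on $\xi_\perp$. If two values $\xi_0,\xi_0'$ both give orbits that stay outside $\mathcal K$ through step $N$, then (8) and (9) imply

$$(1-\gamma)^N|\xi_0-\xi_0'|\le\frac{2\delta}{\sqrt{1-\delta^2}}\,(1-2\gamma)^N\|\xi_\perp\|.$$

The probability of staying outside is therefore at most $\sqrt m\,(1-\gamma)^N$. On entering $\mathcal K$ the tangent is at most $1/\gamma$, and it then decreases geometrically. ∎

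### 3.2. Loss of two or more directions

The derivative of $\xi_0$ used above becomes small when two angles are close to $\pi/2$. The next theorem shows that the method itself can then fail.

**Theorem 3.2.** *Fix the filter bounds and a degree $p\ge3$. Let $A_0$ be a real symmetric matrix of order $m_0$, with spectrum in $[\lambda_{\min},\lambda_{\max}]$ and exactly $n$ eigenvalues below $\lambda_T$. Let $k$ be even, with $2\le k\le n$. If $k<n$, assume $\lambda_{n-k}<\lambda_{n-k+1}$.*

*There is $c>0$ such that, for every sufficiently small $\varepsilon>0$, there are real symmetric matrices $A=A_0\oplus A_1$ and $\tilde A$, of order at most $2m_0+3k$, with the following properties.*

1. *The spectrum of $A_1$ lies in $(\lambda_T,\lambda_{\max})$, and $\|\tilde A-A\|\le\varepsilon$.*
2. *R-ChFSI with $B=D=I$ has an attracting fixed point $\mathcal X_*$ that contains the eigenvectors $u_1,\dots,u_{n-k}$ and is orthogonal to $u_{n-k+1},\dots,u_n$. Its other $k$ Ritz pairs have residual norms at least $c$.*
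3. *The basin of $\mathcal X_*$ contains a neighbourhood of a subspace with $\phi_1=\dots=\phi_{n-k}=0$ and $\cos\phi_n\ge c\varepsilon$.*

*Proof.* See Appendix B. ∎

By part 3, the right-hand side of (1) cannot be replaced by a function of larger order than $1/\varepsilon$, even if a null set of starts is excluded. The case $k=2$ shows that (6) is also optimal up to its constant. For even $n$, the case $k=n$ loses all $n$ lowest eigenvectors, so treating part of the block as a buffer does not prevent the failure. On the same data, ordinary ChFSI converges from almost every start to a subspace within $O(\varepsilon)$ of $\mathcal S$.

The construction has two ingredients. The first is a subspace that contains its own filtered residuals. Corrections that stay in the current subspace are a known cause of stagnation in Davidson's method [8]; here we make such a subspace attracting.

The second ingredient uses (5). The filter does amplify the wanted components, but it applies a slightly different matrix to each column, and $R^{-1}$ then mixes the columns. When $R$ is nearly nilpotent, the small difference between these matrices can be tuned so that the amplified components cancel to first order. In the language of control theory, this is pole placement.

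## 4. Results and Discussion

### 4.1. Failure from a random start

Theorem 3.2 gives no useful lower bound on the probability of the basin. If the degree may grow as the error decreases, a simpler example captures nearly all random starts. It applies to both error models.

**Theorem 4.1.** *Let $0\le\lambda_1\le\dots\le\lambda_n<\lambda_T\le1/2$ and $\lambda_{\max}=1$. Suppose that*

$$0<\varepsilon\le1/25,\qquad p\sqrt\varepsilon\ge10\,q(\lambda_1).$$

*For each $m=n+2l$ there is a problem with these wanted eigenvalues, valid filter bounds and error level $\varepsilon$, for which the following hold. The error can be placed either in $\tilde A$ alone or in $D$ alone.*

1. *Ordinary ChFSI returns $\mathcal S$ exactly after one step, from almost every start.*
2. *$\mathcal S$ is an attracting fixed point of R-ChFSI, with spectral radius at most $4\varepsilon$.*
3. *From a start with independent standard Gaussian entries, all principal angles of R-ChFSI tend to $\pi/2$, with probability tending to $1$ as $l\to\infty$.*

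*Proof.* Put $e=(1-\lambda_T)/2\in[1/4,1/2]$. The zeros of $q$ are $z=1-e(1-\cos\alpha)$, where $\alpha$ is an odd multiple of $\pi/(2p)$. Since $\pi/p<\sqrt\varepsilon$, we can choose $\alpha\in[4\sqrt\varepsilon,5\sqrt\varepsilon]$. Then

$$\tfrac34\le z\le1-\varepsilon,\qquad |q'(z)|=\frac{p}{e\sin\alpha}\ge\frac{2p}{5\sqrt\varepsilon}.$$

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $J=I_l\oplus(-I_l)$. Set

$$\tilde A=\Lambda\oplus zI_{2l},\qquad D=I,\qquad E=0\oplus\varepsilon J.$$

In the first model take $A=\tilde A+E$, $B=I$ and $\chi(\theta)=1$. In the second take $A=\tilde A$, $B=I-E$ and $\chi(\theta)=\theta$. The unwanted eigenvalues are $z\pm\varepsilon$ or $z/(1\pm\varepsilon)$, and they lie in $[1/2,1]$. By (3),

$$M(\theta)=q(\Lambda)\oplus g(\theta)J,\qquad g(\theta)=\varepsilon\chi(\theta)q[z,\theta],\qquad |g(z)|\ge3q(\lambda_1).$$

Part 1 follows from $q(\tilde A)=q(\Lambda)\oplus0$. Part 2 follows from (5), because $|g(\lambda_j)/q(\lambda_j)|\le\varepsilon/(z-\lambda_j)\le4\varepsilon$.

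For part 3, use a basis $X=\binom WV$ with $V^TV=I$. By (4), the next subspace has the basis

$$W^+=q(\Lambda)\,W\,g(\Theta)^{-1},\qquad V^+=JV.$$

The matrix $V^TJV$ is conserved. Moreover, $\Theta\to zI$ as $\|W\|$ and $\|V^TJV\|$ tend to zero, uniformly in $l$. Hence there is $\eta>0$, independent of $l$, such that $\|W^+\|\le\|W\|/2$ whenever both norms are at most $\eta$. This condition then persists, and $W\to0$. By the law of large numbers, a Gaussian start satisfies it with probability tending to one. ∎

For example, the hypotheses hold with $p=200$, $q(\lambda_1)=2$ and an approximate inverse accurate to one percent.

### 4.2. Consequences and limitations

For small fixed errors there is a simple safeguard. Sufficiently many ordinary ChFSI steps bring almost every start into the region (1), and R-ChFSI then removes the remaining bias. Theorem 3.2 shows that, without some such safeguard, no positive error tolerance guarantees almost-everywhere convergence when $n\ge2$ and $p\ge3$.

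Our examples are worst cases, and they do not conflict with the experiments in [1]. The attractor of Theorem 3.2 persists on an open set of matrices, but that set may be very small. Theorem 4.1 uses exact multiplicities, and we make no claim about its robustness. We do not treat complex subspaces or rounding errors that change between products, and Theorem 3.2 leaves the degree $p=2$ open.

## 5. Conclusion

The residual formulation makes the exact eigenspace a fixed point of the inexact filter. It also makes the iteration nonlinear, and the almost-everywhere convergence of subspace iteration is lost. Under small fixed errors, one missing direction is still recovered almost surely. For degrees at least three, two or more directions can be lost on an open set of starts, however small the error. In the block case, the initial-angle condition of [1] therefore has the best possible order in $\varepsilon$.

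## Appendix A. Useful Lemmas

Throughout the Appendix, $B=D=I$ and $p\ge3$. We fix three consecutive zeros $z_0<z_1<z_2$ of $q$.

**Lemma A.1.** *For any finite set $\mathcal L\subset\mathbb R$ there are $\vartheta_1<\vartheta_2$ in $(z_1,z_2)$ such that $\Delta(x)=q[x,\vartheta_2]-q[x,\vartheta_1]$ satisfies*

$$\Delta(z_0)\Delta(z_2)<0,\qquad\Delta(\lambda)\ne0,\qquad q[\lambda,\vartheta_\iota]\ne q[\lambda,z]$$

*for all $\lambda\in\mathcal L$, $z\in\{z_0,z_2\}$ and $\iota\in\{1,2\}$.*

*Proof.* For $z\in\{z_0,z_2\}$, the derivative of $q[z,\theta]=q(\theta)/(\theta-z)$ at $\theta=z_1$ is $q'(z_1)/(z_1-z)$. These two derivatives have opposite signs. Each $q[\lambda,\cdot]$ is a nonconstant polynomial. Arbitrarily close to the right of $z_1$, there is therefore an interval on which all these polynomials are strictly monotone and avoid the finitely many forbidden values. Choose $\vartheta_1,\vartheta_2$ in it. ∎

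We next construct fixed points whose derivative can be computed exactly. For $i=1,\dots,k$, take distinct real numbers $\theta_i$ and real quadratics

$$\pi_i(x)=(x-\theta_i)(x-h_i)-\sigma_i^2,\qquad \tilde\pi_i(x)=(x-\theta_i)(x-\tilde h_i)-\tilde\sigma_i^2,$$

with $\sigma_i,\tilde\sigma_i>0$. Suppose that $q-\omega_i\tilde\pi_i$ is constant for some polynomial $\omega_i$ with $\omega_i(\theta_i)\ne0$.

Let $\Theta,\Sigma,\tilde\Sigma,H,\tilde H$ be the corresponding diagonal matrices, and let $\Omega=\operatorname{diag}(\omega_i(\theta_i))$. For an orthogonal matrix $O$ of order $k$, define

$$A_d=\begin{pmatrix}\Theta&\Sigma\\ \Sigma&H\end{pmatrix},\qquad \tilde A_d=\begin{pmatrix}O^T\Theta O&O^T\tilde\Sigma\\ \tilde\Sigma O&\tilde H\end{pmatrix},\qquad X=\begin{pmatrix}I\\0\end{pmatrix},$$

$$R=q(\Theta)+O^T\Sigma\tilde\Sigma\Omega,\qquad f_{ij}=q(\theta_j)-\omega_i(\theta_j)\pi_i(\theta_j).$$

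**Lemma A.2.** *For the pair $(A_d,\tilde A_d)$ we have $Y=XR$. If $R$ is invertible, then $\mathcal X_d=\mathcal R(X)$ is a fixed point. Represent a tangent vector $\binom0Z$ by $W=\Omega\Sigma Z$, or equivalently by $V=WR$. The derivative of $\Phi$ is then*

$$V^+_{ij}=f_{ij}W_{ij}+\frac{\omega_i(\theta_j)}{\omega_j(\theta_j)}\bigl(f_{ii}W_{ji}-V_{ji}\bigr). \tag{10}$$

*Proof.* Conjugation by $O\oplus I$ splits $\tilde A_d$ into $2\times2$ blocks with characteristic polynomials $\tilde\pi_i$. The product rule for divided differences gives

$$q[x,\theta]=\omega_i[x,\theta]\,\tilde\pi_i(x)+\omega_i(\theta)\,(x+\theta-\theta_i-\tilde h_i).$$

By the Cayley–Hamilton theorem, the lower block row of the symmetric matrix $q[\tilde A_d,\theta]$ is therefore

$$\Omega(\theta)\,\bigl[\tilde\Sigma O,\ \ \theta I-\Theta\bigr],\qquad\Omega(\theta)=\operatorname{diag}(\omega_i(\theta)). \tag{11}$$

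The Ritz pairs are $(\theta_j,Xe_j)$, with residuals $r_j=\sigma_j\binom0{e_j}$. Equation (2) and the transpose of (11) give $Y=XR$.

Under the perturbation, the projected matrix changes by $\dot\Theta=\Sigma Z+Z^T\Sigma$. The $j$th Ritz vector changes by $\binom{c_j}{Ze_j}$, where

$$(\theta_jI-\Theta)c_j+\dot\theta_je_j=\dot\Theta e_j. \tag{12}$$

Its residual changes by

$$\dot r_j=\begin{pmatrix}-Z^T\Sigma e_j\\ (H-\theta_jI)Ze_j+\Sigma c_j\end{pmatrix}.$$

Differentiate $y_j=q(\theta_j)x_j+q[\tilde A_d,\theta_j]r_j$. The variation of $\theta_j$ in (11) contributes $\dot\theta_j\Omega(\theta_j)\Sigma e_j$ to the lower block, and (12) combines this with the term containing $c_j$. The lower block of $\dot y_j$ is thus

$$q(\theta_j)Ze_j+\Omega(\theta_j)\Bigl[(\theta_jI-\Theta)(H-\theta_jI)Z+\Sigma\dot\Theta-\tilde\Sigma OZ^T\Sigma\Bigr]e_j.$$

This is the $j$th column of $Z^+R$. Its $i$th entry equals

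$$f_{ij}Z_{ij}+\omega_i(\theta_j)\bigl((\Sigma-\tilde\Sigma O)Z^T\Sigma\bigr)_{ij}.$$

Multiply by $\omega_i(\theta_i)\sigma_i$. The identities $Z^T\Sigma=W^T\Omega^{-1}$ and $\Omega\Sigma(\Sigma-\tilde\Sigma O)=\operatorname{diag}(f_{ii})-R^T$ then give (10). ∎

**Lemma A.3.** *Fix $\vartheta_1<\vartheta_2$ in $(z_1,z_2)$, an even $k$, and $s\in(0,1)$. There are pairs $(A_d,\tilde A_d)$, depending continuously on small parameters $t>0$ and $\tau\ge0$, with the following properties.*

1. *Each pair is a direct sum of $k/2$ pairs of order four, called cores, of the form in Lemma A.2. As $t\to0$, we have $\|A_d-\tilde A_d\|\to0$ and the eigenvalues of $A_d$ tend to $z_1$ and $z_2$, uniformly in $\tau$.*
2. *At $\tau=0$ the cores are identical, and each has an attracting fixed plane with Ritz values $\vartheta_1,\vartheta_2$. Its matrix $R$ satisfies $R/t\to R_0$ as $t\to0$, where $R_0$ has diagonal $(1,-1)$ and determinant $s^2-1$.*
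3. *For all sufficiently small $t,\tau>0$, the sum $\mathcal X_d$ of the fixed planes is attracting among all $k$-dimensional subspaces of $\mathbb R^{2k}$.*

*Proof.* *Choice of parameters.* For $\iota\in\{1,2\}$ put

$$u=\frac{1-s^2}3,\qquad\nu_\iota=(-1)^{\iota-1},\qquad g_\iota=\nu_\iota(2-u),\qquad\omega(x)=\frac{q(x)}{(x-z_1)(x-z_2)}.$$

Let $\bar\psi_\iota$ be the affine function for which $g_\iota+\omega\bar\psi_\iota$ equals $\nu_\iota u$ at $\vartheta_\iota$ and $0$ at $\vartheta_{3-\iota}$.

Index the columns by $i=(a,\iota)$, where $1\le a\le k/2$ labels the core. Let $\tilde\pi_i$ be the monic quadratic whose roots are the solutions of $q(x)=tg_\iota$ near $z_1$ and $z_2$. Then $q=tg_\iota+\omega_i\tilde\pi_i$. The polynomial $\omega_i$ does not depend on $a$, and it tends to $\omega$ as $t\to0$. Set

$$\theta_i=\vartheta_\iota+a\tau,\qquad \psi_i(x)=\bar\psi_\iota(x)+a\tau\nu_\iota\frac{x-\vartheta_\iota}{\omega(\vartheta_\iota)},\qquad\pi_i=\tilde\pi_i-t\psi_i.$$

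Both quadratics are negative at $\theta_i$, so they have the required form. In each core, let $O$ be the rotation through the angle $ts/\sqrt{q(\vartheta_1)q(\vartheta_2)}$. Part 1 is now immediate.

These choices give

$$f_{ij}=t\bigl(g_\iota+\omega_i(\theta_j)\psi_i(\theta_j)\bigr),\qquad \sigma_i^2=\tilde\sigma_i^2+t\psi_i(\theta_i),\qquad q(\theta_i)=tg_\iota-\omega_i(\theta_i)\tilde\sigma_i^2.$$

Let $(t,\tau)\to0$. Every $2\times2$ block of $(f_{ij})/t$ tends to $U=\operatorname{diag}(u,-u)$. Every diagonal block of $R/t$ tends to a matrix $R_0$ with diagonal entries

$$g_\iota+\tfrac12\omega(\vartheta_\iota)\bar\psi_\iota(\vartheta_\iota)=\nu_\iota .$$

The product of the off-diagonal entries of $R_0$ is $-s^2$, because $\sigma_i\tilde\sigma_i\omega_i(\theta_i)\to-q(\vartheta_\iota)$.

For an invertible diagonal matrix $\Gamma$, the substitution $(W,V,R)\mapsto(\Gamma W\Gamma,\Gamma V\Gamma,\Gamma^{-1}R\Gamma)$ preserves (10). In computing eigenvalues we may therefore take

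$$R_0=\begin{pmatrix}1&-s\\ s&-1\end{pmatrix}.$$

*The limiting derivative.* Equation (10) couples the $2\times2$ block $W^{ab}$ only to $W^{ba}$. In the limit it splits into the cases $W^{ba}=\pm W^{ab}$, and only the plus sign occurs for $a=b$. Writing $W$ for $W^{ab}$ and $V=WR_0$, the limit is

$$V^+=U\circ W\pm(UW^T-V^T),$$

where $\circ$ is the entrywise product. It preserves each of the two complementary families

$$W=\begin{pmatrix}w&w'\\ \varsigma w'&\varsigma w\end{pmatrix},\qquad V=\begin{pmatrix}\alpha&-\beta\\ \varsigma\beta&-\varsigma\alpha\end{pmatrix},\qquad\varsigma=\pm1,$$

in which $uw=(\alpha-s\beta)/3$ and $uw'=(\beta-s\alpha)/3$. On $(\alpha,\beta)$ it acts by

$$\frac13\begin{pmatrix}-1&-2s\\ \varsigma s&2\varsigma\end{pmatrix}\quad\text{(plus sign)},\qquad \frac13\begin{pmatrix}3&0\\ -\varsigma s&-2\varsigma\end{pmatrix}\quad\text{(minus sign)}.$$

For the plus sign, the characteristic polynomials are $\mu^2-\mu/3-2u/3$ and $\mu^2+\mu+2u/3$. Since $0<u<1/3$, all their roots lie in $(-1,1)$. This proves part 2.

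For the minus sign, the eigenvalues are $-2\varsigma/3$ and $1$. The eigenvector for $1$ has $\beta=-\varsigma s\alpha/(3+2\varsigma)$. On it,

$$w/\alpha>0\qquad\text{for both values of }\varsigma. \tag{13}$$

*The eigenvalues near $1$.* Suppose part 3 fails. Then along a sequence of positive $(t,\tau)\to0$, the derivative has an eigenvalue $\mu$ with $|\mu|\ge1$ and a unit eigenvector $W$ supported on one pair of blocks $(a,b),(b,a)$. Pass to a convergent subsequence. By the preceding computation, $a\ne b$ and $\mu\to1$. In the limit $W^{ba}=-W^{ab}$, and $W^{ab}$ is a sum of the two vectors in (13), with coordinates $(\alpha_+,\alpha_-)\ne0$.

Take $i=(a,\iota)$ and $j=(b,\iota)$. Then $\omega_i=\omega_j$, so the ratio in (10) is exactly $1$. Subtracting the $(j,i)$ equation from the $(i,j)$ equation gives

$$\begin{aligned}(\mu-1)(V_{ij}-V_{ji})&=(f_{ij}-f_{jj})W_{ij}+(f_{ii}-f_{ji})W_{ji}\\ &=t\tau^2\bigl[\nu_\iota(a-b)(bW_{ij}+aW_{ji})+o(1)\bigr].\end{aligned}$$

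For $\iota=1,2$, the limits of $\nu_\iota V_{ij}/t$ are $\alpha_+\pm\alpha_-$, and those of $W_{ij}$ are $w_+\pm w_-$. The former are not both zero. Hence $(\mu-1)/\tau^2$ converges to a number $\mu'$, and adding and subtracting the two limiting equations gives

$$2\mu'\alpha_\varsigma=-(a-b)^2w_\varsigma,\qquad\varsigma=\pm1.$$

By (13), $\mu'$ is real and negative. Thus $|\mu|<1$ eventually, which is a contradiction. ∎

The last lemma makes the fixed plane of a core stable against a prescribed eigenvector, however strongly the filter amplifies that eigenvector.

**Lemma A.4.** *Take $\vartheta_1,\vartheta_2$ from Lemma A.1. Let $\lambda\in\mathcal L$ satisfy $Q=q(\lambda)\ne0$, and choose $z\in\{z_0,z_2\}$ with $\Delta(\lambda)\Delta(z)<0$. Let $R=(r_{ij})$ be a real $2\times2$ matrix with $r_{11}\ne0$, and put*

$$\kappa=-\det R/r_{11}^2,\qquad\varrho=\operatorname{tr}R/r_{11}.$$

*If $\kappa>0$ is sufficiently small and $|\varrho|\le\kappa$, there are symmetric $2\times2$ matrices $A_\lambda,\tilde A_\lambda$ with the following properties, where $M_\iota=M(\vartheta_\iota)$.*

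1. *The eigenvalues of $A_\lambda$ are $\lambda$ and $z+O(\kappa)$, and $\|A_\lambda-\tilde A_\lambda\|=O(\sqrt\kappa)$.*
2. *The map $[v_1,v_2]\mapsto[M_1v_1,M_2v_2]R^{-1}$ is nilpotent.*
3. *Each $M_\iota$ has a unit null vector $w_\iota$ with $w_\iota^TA_\lambda w_\iota=z+O(\kappa)$ and $|u_\lambda^Tw_\iota|\ge c\sqrt\kappa$, where $u_\lambda$ is a unit eigenvector for $\lambda$.*

*The threshold for $\kappa$ and all constants are independent of $R$.*

*Proof.* Scaling $R$ does not affect nilpotency, so let $r_{11}=1$. Take

$$\tilde A_\lambda=\begin{pmatrix}\alpha&0\\0&\beta\end{pmatrix},\qquad A_\lambda=\tilde A_\lambda+\begin{pmatrix}e_1&e\\ e&e_2\end{pmatrix},\qquad\alpha=\lambda-e_1+\frac{e^2}{\beta+e_2-\lambda}.$$

This choice of $\alpha$ makes $\lambda$ an eigenvalue of $A_\lambda$. By (3),

$$M_\iota=\begin{pmatrix}q(\alpha)+q[\alpha,\vartheta_\iota]e_1&q[\alpha,\vartheta_\iota]e\\ q[\beta,\vartheta_\iota]e&q(\beta)+q[\beta,\vartheta_\iota]e_2\end{pmatrix}.$$

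Put $N=M_2-M_1+\varrho M_1$. The eigenvalues $\mu$ of the map in part 2 are the roots of

$$\det\begin{pmatrix}M_1-\mu I&-\mu r_{21}I\\ -\mu r_{12}I&M_2-\mu r_{22}I\end{pmatrix}=\det(M_1M_2-\mu N-\kappa\mu^2I).$$

If $\det M_1=\det M_2=0$, then $\operatorname{tr}(\operatorname{adj}(M_1M_2)N)=0$, and this determinant equals

$$\kappa^2\mu^4+\kappa\mu^3\operatorname{tr}N+\mu^2\bigl(\det N-\kappa\operatorname{tr}(M_1M_2)\bigr).$$

It therefore suffices to solve

$$\det M_1=\det M_2=\operatorname{tr}N=0,\qquad\det N=\kappa\operatorname{tr}(M_1M_2). \tag{14}$$

These equations involve $e$ only through $y=e^2$. They are analytic in $(\beta,e_2,e_1,y)$ and in $(\varrho,\kappa)$, and they hold at $(z,0,0,0)$ when $\varrho=\kappa=0$. At that point their linear parts in the four unknowns are

$$Q\bigl(q'(z)(\beta-z)+q[z,\vartheta_\iota]e_2\bigr)-q[\lambda,\vartheta_\iota]\,q[z,\vartheta_\iota]\,y\qquad(\iota=1,2),$$

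$$\Delta(\lambda)e_1+\Delta(z)e_2,\qquad-\Delta(\lambda)\Delta(z)\,y.$$

If all four vanish, then successively $y=0$, $e_2=0$, $\beta=z$ and $e_1=0$. The implicit function theorem thus solves (14), with $\beta-z$, $e_1$, $e_2$ and $y$ all $O(\kappa)$. The last equation gives

$$y=-\frac{Q^2\kappa}{\Delta(\lambda)\Delta(z)}+O(\kappa^2)>0.$$

Hence $e=\sqrt y$ is real and of exact order $\sqrt\kappa$. This proves parts 1 and 2.

Finally,

$$w_\iota=\bigl(-e\,q[\lambda,\vartheta_\iota]/Q,\ 1\bigr)^T+O(\kappa),\qquad u_\lambda=\bigl(1,\ e/(\lambda-z)\bigr)^T+O(\kappa).$$

Therefore $u_\lambda^Tw_\iota=e\,(q[\lambda,z]-q[\lambda,\vartheta_\iota])/Q+O(\kappa)$. Part 3 follows from Lemma A.1. ∎

## Appendix B. Proof of Theorem 3.2

*Construction.* Apply Lemma A.1 to the spectrum of $A_0$. We then choose $s$, $t$ and $\tau$, in that order.

Set $1-s^2=c_1\varepsilon^2$, where $c_1$ is a small constant. Choose $t>0$ small enough for Lemma A.3, and so that $\|A_d-\tilde A_d\|$ and $\|q(A_d)\|$ are at most $\varepsilon$. By decreasing $t$, we also arrange that the common matrix $R$ of the cores at $\tau=0$ has $|\varrho|\le\kappa$, with $\kappa$ within a factor two of $1-s^2$.

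Form $(A,\tilde A)$ as the direct sum of the following blocks, counting eigenvalues with multiplicity.

- The pair $(A_d,\tilde A_d)$, with $\tau>0$ still to be chosen.
- An error-free $1\times1$ block for each of $\lambda_1,\dots,\lambda_{n-k}$, and for each eigenvalue of $A_0$ that is a zero of $q$.
- The pair from Lemma A.4, for the above $R$, for every other eigenvalue of $A_0$.
- For each of $\lambda_{n-k+1},\dots,\lambda_n$, an auxiliary error-free $1\times1$ block. Its entry is whichever of $z_0,z_2$ was not used for that eigenvalue in Lemma A.4.

After an orthogonal change of basis, $A=A_0\oplus A_1$, and the order is at most $2m_0+3k$. The eigenvalues of $A_1$ are close to zeros of $q$. For small $c_1$, every block has error at most $\varepsilon$. This proves part 1.

*Attraction.* Let $\mathcal U=\operatorname{span}(u_1,\dots,u_{n-k})$ and $\mathcal X_*=\mathcal U\oplus\mathcal X_d$. This is a fixed point with the stated orthogonality. Its nonzero residual norms $\sigma_i$ are close to $\sqrt{(\vartheta_\iota-z_1)(z_2-\vartheta_\iota)}$, which does not depend on $\varepsilon$. The tangent space is the direct sum of three parts, each preserved by the derivative.

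The first part moves $\mathcal X_d$ within the space of $A_d$. Its spectral radius is below $1$ for every small $\tau>0$, by Lemma A.3.

The second part moves $\mathcal X_d$ into the other blocks outside $\mathcal U$. By (5), the derivative splits over these blocks and over the cores. It vanishes on the $1\times1$ blocks, where $M(\theta)=0$. On the $2\times2$ blocks it is nilpotent at $\tau=0$, by Lemma A.4. Since $t$ is now fixed, its spectral radius is below $1$ for small $\tau$.

The third part replaces $u_i$ by $u_i+v$, where $i\le n-k$ and $v\perp\mathcal X_*$. Let $X=[x_1,\dots,x_k]$ be the Ritz basis of $\mathcal X_d$. To first order the Ritz values are unchanged, and the Ritz vectors become

$$u_i+v+Xb\quad\text{and}\quad x_j-b_ju_i,\qquad b=-(\Theta-\lambda_iI)^{-1}X^TAv.$$

The vectors $x_j-b_ju_i$ are mapped into $\mathcal X_*$. The new perturbation $v^+$ is therefore the component of $M(\lambda_i)(v+Xb)/q(\lambda_i)$ orthogonal to $\mathcal X_*$. With $C$ independent of $\varepsilon$, we have $\|b\|\le C\|v\|$, $\|q(A)X\|\le\varepsilon$ and $\|M(\lambda_i)-q(A)\|\le C\varepsilon$. Hence

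$$\|v^+\|\le\frac{q(\lambda_{n-k+1})+O(\varepsilon)}{q(\lambda_i)}\,\|v\|.$$

This is a contraction for small $\varepsilon$, which completes part 2.

*A point in the basin.* Match the $k$ columns of $X$ with $\lambda_{n-k+1},\dots,\lambda_n$, and first let $\tau=0$. For column $j=(a,\iota)$, let $w_j$ be the null vector of $M(\vartheta_\iota)$ in the matched $2\times2$ block. Let $d_j$ be the unit vector of the matched auxiliary block.

One of $w_j,d_j$ has Rayleigh quotient close to $z_0$, and the other has Rayleigh quotient close to $z_2$. So there is a unit vector $\alpha_jw_j+\beta_jd_j$ with Rayleigh quotient $\vartheta_\iota$, where $\alpha_j$ is bounded below by a positive constant. Set

$$x_j^0=\frac{x_j+\alpha_jw_j+\beta_jd_j}{\sqrt2}.$$

These vectors are orthonormal Ritz vectors of their span, with Ritz values $\vartheta_\iota$. Moreover, $M(\vartheta_\iota)x_j^0=M(\vartheta_\iota)x_j/\sqrt2$. Thus one step maps $\mathcal X_0=\mathcal U\oplus\operatorname{span}(x_j^0)$ exactly onto $\mathcal X_*$. The principal cosines of $\mathcal X_0$ are $n-k$ ones and $k$ numbers that are at least $c\varepsilon$, by Lemma A.4.

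It remains to pass to $\tau>0$, keeping $\mathcal X_0$ fixed. Let $\mathcal H_a$ be the sum of core $a$ and the blocks matched to its two columns. The spaces $\mathcal H_a$ are mutually orthogonal and invariant under $A$ and $\tilde A$. The orbit of $\mathcal X_0$ therefore splits into $\mathcal U$ and independent two-column orbits in the $\mathcal H_a$.

At $\tau=0$, each of these orbits reaches in one step a plane that is attracting in $\mathcal H_a$, by part 2 of Lemma A.3 and part 2 of Lemma A.4. By continuity of the map and its derivative in $\tau$, each orbit still converges to that plane for all small $\tau$.

Fix $\tau>0$ satisfying all the smallness conditions above. Then $\mathcal X_0$ lies in the basin of $\mathcal X_*$. The basin is open, which proves part 3. ∎
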